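# Two-Layer ReLU Networks on Arbitrary Data: Saddle-to-Saddle Dynamics and Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained from small initialization are widely believed to learn in steps, but for ReLU networks this has been proved only on specially structured data. We prove it for two-layer ReLU networks with the square loss, on every finite dataset and at every width. As the initialization scale vanishes, every limit point of the gradient flow is a piecewise constant process that jumps between critical points, and the number of jumps is bounded in terms of the inputs alone. For arbitrary inputs and almost all labels, the saddles and jump times are produced by an explicit algorithm. Like the nonsmooth flow itself, the algorithm can branch. Under a non-degeneracy condition it does not, and each jump adds one neuron direction. Small neurons keep rotating during the jumps, and on an open set of datasets this decides whether the network interpolates. Finally, the learned norm is optimal up to a factor that depends only on the inputs, and no universal factor is possible.

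## 1 Introduction

The outcome of gradient-based training depends strongly on the scale of the initialization. A large scale leads to the lazy regime, in which features hardly change (Chizat et al., 2019). A small scale leads to feature learning, and the loss curve then typically looks like a staircase. The usual explanation is that the parameters travel from one saddle of the loss to the next (Jacot et al., 2021). This *saddle-to-saddle* mechanism has been proposed as a general account of feature learning and simplicity bias (Kunin et al., 2025; Zhang et al., 2025).

For ReLU networks, proofs that cover the whole trajectory have relied on the geometry of the data. Town et al. (2026) established a saddle-to-saddle limit for mildly overparameterized networks on orthonormal inputs. They deduced that the learned norm has the optimal order, and asked for an extension to more general data.

Orthogonality makes each jump solvable in closed form. Without it, neurons gain and lose samples and slide along kinks of the activation. Neurons that have already grown move again, and may shrink back to zero. A phase-by-phase computation is then out of reach.

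**Contributions.** We replace this computation by two Łojasiewicz inequalities, one for the loss and one for the direction of a neuron. Their constants do not depend on the width or on the initialization scale. They lead to the following result.

**Theorem 1 (Informal).** *Train a two-layer ReLU network of any width on any finite dataset, by gradient flow from a balanced initialization of scale $\alpha$. On the time scale $\log(1/\alpha)$, every limit point of the trajectory as $\alpha\to0$ is a step function whose values are critical points of the loss. The number of steps is bounded in terms of the inputs alone. For all inputs and almost all labels, every such limit is an output of Algorithm 1.*

We also prove three complementary results.

- Under a non-degeneracy condition, the limiting predictor is unique and gains at most one ReLU unit per jump (Theorem 6).
- Holding small neurons fixed during the jumps, as in the Alternating Gradient Flows of Kunin et al. (2025), gives the wrong limit on an open set of datasets (Proposition 7).
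- The learned norm is within a width-independent factor of the optimum, but this factor is unbounded already for three samples (Theorem 8).

### 1.1 Related work

**Incremental learning.** Berthier (2023) and Pesme and Flammarion (2023) identified the limit process of diagonal linear networks. We use their acceleration of time, and we track norm exponents as Town et al. (2026) do. Kunin et al. (2025) proposed Alternating Gradient Flows for general two-layer networks, proved it correct for diagonal linear networks, and left the general case open. Bakhtin (2011) obtained jump limits for smooth heteroclinic networks under small noise.

**ReLU networks from small initialization.** Whole trajectories have been analyzed for special data, such as orthogonal inputs (Boursier et al., 2022; Town et al., 2026) and inputs correlated with a teacher neuron (Chistikov et al., 2023). Dana et al. (2025) proved interpolation for weakly interacting inputs.

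For general data, Maennel et al. (2018) introduced the decomposition into activation sectors that we use. They argued informally that neurons enter one group at a time and that only finitely many predictors can result. Rigorous results for general data concern the early alignment (Boursier and Flammarion, 2025) and the neighborhood of a given saddle (Kumar and Haupt, 2024). Kumar and Haupt (2025) followed the flow up to the first saddle after the origin, for networks with locally Lipschitz gradients. They list ReLU activations and the later saddles as open problems.

**Techniques.** Bounding length through a gradient inequality is Łojasiewicz's method (see Kurdyka, 1998). Eberle et al. (2021) applied it to ReLU trajectories that are assumed not to diverge. Our uniform version was suggested by the length bounds of Güntürk and Thao (2019) for projections onto finitely many subspaces. We absorb perturbations as in Huang and Takáč (2001), and extract limits as for broken trajectories in Morse theory.

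## 2 Setting

The network is $h_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j^\top x)$, with $\sigma(z)=\max(z,0)$. The inputs $x_1,\dots,x_n\in\mathbb R^d\setminus\{0\}$ are the rows of $X$, and $y\in\mathbb R^n$ is the vector of labels. Hidden biases are covered by appending a constant coordinate to the inputs. The residual and the loss are
$$r=\big(y_i-h_\theta(x_i)\big)_{i\le n},\qquad \mathcal L(\theta)=\tfrac12\|r\|^2 .$$
A factor $1/n$ in the loss would only rescale time. Put
$$G_r(w)=\sum_i r_i\,\sigma(x_i^\top w),\qquad \mathcal D_r(w)=\Big\{\sum_i g_ir_ix_i:\ g_i\in\partial\sigma(x_i^\top w)\Big\},$$
where $\partial\sigma(0)=[0,1]$. We say that $w$ *lies on kink $i$* if $x_i^\top w=0$.

A *gradient flow* is a locally absolutely continuous curve that satisfies, almost everywhere,
$$\dot a_j=G_r(w_j),\qquad \dot w_j\in a_j\mathcal D_r(w_j). \tag{1}$$
This includes every solution of the Clarke inclusion $\dot\theta\in-\partial\mathcal L(\theta)$. A *critical point* is a constant solution.

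**Assumption 1.** We have $a_j(0)=\alpha s_j$ and $w_j(0)=\alpha u_j(0)$, where the signs $s_j$ and the unit vectors $u_j(0)$ are arbitrary.

A neuron is *dead* if $x_i^\top w_j\le0$ for all $i$. The next assumption reflects the convention $\sigma'(0)=0$. It is not needed for Theorems 2 and 3.

**Assumption 2.** A neuron that is dead at some time is constant afterwards.

**Neuron dynamics.** The quantity $a_j^2-\|w_j\|^2$ is conserved by (1). Under Assumption 1 we can therefore write $a_j=s_jb_j$ and $w_j=b_ju_j$, with $b_j>0$ and $\|u_j\|=1$. Then
$$\dot b_j=s_jG_r(u_j)\,b_j,\qquad \dot u_j\in s_j(I-u_ju_j^\top)\mathcal D_r(u_j). \tag{2}$$
We call (2) the *polar flow*, with state $z=(b_j,u_j)_{j\le m}$. It remains meaningful when $b_j=0$: such a neuron does not affect the residual, but its direction still moves. Every solution of (2) defines a balanced solution of (1).

**Activation patterns.** Let $\pi=\operatorname{sgn}(Xw)\in\{-1,0,1\}^n$ be the pattern of $w$. Let $P_\pi$ be the orthogonal projection onto $\{x_i:\pi_i=0\}^\perp$, and let $A_\pi=\operatorname{diag}(\mathbf 1_{\pi_i=1})XP_\pi$. Then
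$$\sigma(Xw)=A_\pi w,\qquad P_\pi D=A_\pi^\top r\quad\text{for all }D\in\mathcal D_r(w). \tag{3}$$
Let $V_\pi$ be the range of $A_\pi$. Let $\mathcal V$ be the finite family of all sums of the spaces $V_\pi$, including $\{0\}$, and put $K=|\mathcal V|$. These objects depend only on $X$. For $V\in\mathcal V$, we write $r_V=y-P_Vy$ for the least squares residual of $y$ on $V$.

**Acceleration of time.** Let $\theta^\alpha$ be any gradient flow with initialization scale $\alpha$, and let $\Lambda=\log(1/\alpha)$. We define
$$\widetilde\theta^\alpha(t)=\theta^\alpha(\Lambda t),\qquad \ell_j^\alpha(t)=\Lambda^{-1}\log b_j^\alpha(\Lambda t).$$
The *exponent* $\ell_j^\alpha$ starts at $-1$, and its derivative is $s_jG_r(u_j)$.

## 3 Limit process

A *rest point* is a constant solution of (2). At a rest point, neuron $j$ has the *rate* $\mu_j=s_jG_r(u_j)$. By (2) and (3),
$$\mu_jb_j=0,\qquad \mu_ju_j=s_jA_{\pi}^\top r, \tag{4}$$
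where $\pi$ is the pattern of $u_j$. We will see that $r=r_V$ for some $V\in\mathcal V$. Hence the rates, and the directions of neurons with non-zero rate, belong to finite sets determined by the data.

A *transition* is a non-constant solution of (2) on $\mathbb R$ that converges exponentially fast to rest points at both ends. It is a *jump* if it changes $\theta$, in which case it lowers the loss. Otherwise it only rotates neurons of norm zero. In accelerated time, transitions are instantaneous. Between them the exponents move linearly, and a neuron can influence the output only when its exponent is $0$.

Assumption 2 has the following counterpart in the limit. Neuron $j$ is *trapped* at a state if $u_j$ is dead and $s_jr_i<0$ for every kink $i$ on which it lies. A neuron is *live* until it is first trapped.

> **Algorithm 1** (construction of the limit process)
>
> 1. Follow the polar flow from the state $(0,u_j(0))_{j\le m}$ to a rest point $z^{(0)}$. Set $t_0=0$, $\ell_j^\circ(0)=-1$ and $k=0$.
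> 2. Let $\mu_j$ be the rates at $z^{(k)}$. Set $\ell_j^\circ(t)=\ell_j^\circ(t_k)+(t-t_k)\mu_j$ until the next transition. Compute the *deadline*
> $$\bar t_k=t_k+\min_{j:\,\mu_j>0}\frac{-\ell_j^\circ(t_k)}{\mu_j},\qquad\min\emptyset=\infty .$$
> 3. If $\bar t_k=\infty$, the algorithm may stop, with $t_{k+1}=\infty$.
> 4. If it does not stop, take a finite $t_{k+1}\in[t_k,\bar t_k]$. Take a transition leaving $z^{(k)}$ along which $b_j\equiv0$ whenever $\ell_j^\circ(t_{k+1})<0$. Let $z^{(k+1)}$ be its endpoint, increase $k$, and return to step 2.
>
> Throughout, a neuron that has been trapped stays constant.

A *run* is a terminating execution. Its output is the process equal to $z^{(k)}$ on $(t_k,t_{k+1})$.

Some freedom of choice is unavoidable, because (1) can have several solutions. For example, take two orthonormal inputs with positive labels. A positive neuron initialized along $x_1$ can start to learn $x_2$ at any moment. Proposition 5 and Theorem 6 show when the choices disappear.

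## 4 Saddle-to-saddle dynamics

Some of our statements use a mild condition on the labels.

**Assumption 3.** The residuals $r_V$, $V\in\mathcal V$, are pairwise distinct.

For any inputs, this excludes only the labels in the finitely many proper subspaces $\ker(P_V-P_{V'})$. For linearly independent inputs, $\mathcal V$ consists of the coordinate subspaces, and the assumption says that no label is zero.

The first theorem is non-asymptotic. It says that the motion of any trajectory is concentrated around boundedly many moments.

**Theorem 2.** *There is a constant $C_X$, depending only on the inputs, with the following property. For all labels and widths, and every gradient flow with $|a_j(0)|=\|w_j(0)\|$ for all $j$,*
$$\int_t^{t'}\|\dot\theta\|\le C_X\big(\mathcal L(\theta(t))-\mathcal L(\theta(t'))\big)^{1/4}\qquad\text{for } t\le t'. \tag{5}$$
*Moreover, there are times $0=T_0\le T_1\le\dots\le T_K=\infty$ such that, whenever $T_k<t\le t'<T_{k+1}$,*
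$$\int_t^{t'}\|\dot\theta\|\le\frac{C_X}{\sqrt H},\qquad\text{where }H=\min(t-T_k,\ T_{k+1}-t'). \tag{6}$$
*If Assumption 3 holds and $\|\theta(0)\|\le1$, there are also $V_k\in\mathcal V$ such that*
$$\int_t^{t'}\|\dot\theta\|+\|r(t)-r_{V_k}\|\le Ce^{-cH}, \tag{7}$$
*where $C,c>0$ depend only on the data.*

The exponent in (6) is optimal: one neuron on the sample $(x,y)=(1,0)$ follows $\dot b=-b^3$.

Balancedness is not essential for the plateaus. For any initialization of norm at most $1$, (6) holds with a data-dependent constant and an additional term $C\|\theta(0)\|\sqrt{t'-t}$ (Appendix B). This term is negligible on the time scale $\Lambda$.

From now on, the data, the width, the signs and the initial directions are fixed, and $\alpha\to0$.

**Theorem 3 (every dataset).** *Under Assumption 1, every sequence $\alpha\to0$ has a subsequence with the following properties. There are $p<K$, times $0=t_0<t_1<\dots<t_p<t_{p+1}=\infty$, and critical points $0=\theta^{(0)},\dots,\theta^{(p)}$ such that:*

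1. *$\widetilde\theta^\alpha\to\theta^{(k)}$ uniformly on compact subsets of $(t_k,t_{k+1})$. If $\theta^{(p)}$ interpolates, the convergence is uniform on $[t,\infty)$ for each $t>t_p$.*
2. *The losses $\mathcal L(\theta^{(k)})$ decrease strictly, and no $\theta^{(k)}$ with $k<p$ is a local minimum. The residual $r^{(k)}$ of $\theta^{(k)}$ equals $r_V$ for some $V\in\mathcal V$.*
3. *Each $\ell_j^\alpha$ converges locally uniformly to a non-positive function. Between $t_k$ and $t_{k+1}$, this function is convex and piecewise affine, with slopes among the numbers $\pm\|A_\pi^\top r^{(k)}\|$.*

For linearly independent inputs, item 2 says that on each plateau every sample is either fitted exactly or receives the output $0$. If the labels are $\pm1$, there are therefore at most $n$ jumps.

Our main theorem identifies the limit. Write $z^\alpha$ for the polar state of $\theta^\alpha$.

**Theorem 4 (all inputs, almost all labels).** *Under Assumptions 1–3, every sequence $\alpha\to0$ has a subsequence that converges to a run of Algorithm 1, in the following sense.*

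1. *$z^\alpha(\Lambda t)\to z^{(k)}$ uniformly on compact subsets of $(t_k,t_{k+1})$.*
2. *$\ell_j^\alpha\to\ell_j^\circ$ locally uniformly.*
3. *For the $k$-th transition there are times $S_k^\alpha$, with $S_k^\alpha/\Lambda\to t_k$, such that $z^\alpha(S_k^\alpha+\cdot)$ converges to it locally uniformly.*

We turn to uniqueness. A rest point of a run is *stable* if the direction of every live neuron $j$ is a local maximizer of $s_jG_r$ on the sphere.

**Proposition 5.** *A run leaves a stable rest point exactly at its deadline, and does so by a jump. If the deadline is infinite, the run stops there.*

We call a run *regular* if it satisfies three conditions.

- **(R1)** Every rest point with $r\ne0$ is stable. There, $s_jr_i<0$ whenever a live neuron $j$ lies on kink $i$.
- **(R2)** The neurons that attain the minimum in a finite deadline have the same sign and the same direction.
- **(R3)** Suppose that, during step 1 or a transition, a live neuron $j$ lies on a kink $i$ with $s_jr_i\ge0$. Then it is forced off the kink. That is, all solutions of the equation for $u_j$ from this point, driven by any continuous residual starting at $r$, enter the same open side of the kink at once.

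Condition (R2) excludes ties and (R3) excludes grazing. The requirement in (R3) holds, for example, when $0\notin x_i^\top\mathcal D_r(u_j)$. Sliding along kinks with $s_jr_i<0$ is unrestricted.

**Theorem 6.** *Under Assumptions 1–3, suppose that Algorithm 1 has a regular run. Then all runs have the same times $t_{k+1}=\bar t_k$ and the same predictors $h^{(k)}$ at their rest points. Hence, without passing to a subsequence,*
$$h_{\widetilde\theta^\alpha(t)}(x)\longrightarrow h^{(k)}(x)\qquad\text{for all }t\in(t_k,t_{k+1})\text{ and }x\in\mathbb R^d .$$
*Each jump activates one direction, and $h^{(k)}$ is a sum of at most $k$ ReLU units.*

We do not prove that regularity is typical. In particular, (R1) excludes a neuron resting on the kink of an already fitted sample, which happens for orthonormal inputs. The process of Town et al. (2026) is an output of Algorithm 1 by Theorem 4, but its uniqueness comes from their analysis.

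In Alternating Gradient Flows, neurons of norm zero are held fixed during a jump and resume their ascent afterwards. We call this the *frozen variant* of Algorithm 1. The difference affects even the final loss.

**Proposition 7.** *Let $n=d=4$, $m=2$ and $s_1=s_2=1$. There is a non-empty open set of datasets and initial directions on which the frozen variant stops at positive loss, whereas, for all small $\alpha$, every gradient flow satisfying Assumptions 1 and 2 converges to an interpolator.*

**Sketch of proof.** Group the neurons by activation pattern. If the flow is slow, then for each pattern either the group has small mass or the residual is nearly orthogonal to $V_\pi$. The residual is thus close to one of the finitely many vectors $r_V$, whatever the width. This gives a global Łojasiewicz inequality, and hence Theorem 2.

On a plateau, each direction performs a perturbed ascent of a piecewise linear function on the sphere, which satisfies a second such inequality. Under Assumption 3 the perturbation is exponentially small. The whole polar state then moves only near boundedly many moments, and shifting time to these moments produces the transitions. Uniqueness follows from a comparison of two transitions that starts at time $-\infty$.

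## 5 Implicit bias

By (5), each flow converges to a critical point $\theta^\alpha(\infty)$. When the data can be interpolated, let $\theta_{\mathrm{opt}}$ be an interpolator of minimal norm.

**Theorem 8.** *Let Assumption 1 hold.*

1. *There is a constant $C_X'$, depending only on the inputs, such that for all widths and all labels that can be interpolated,*
$$\limsup_{\alpha\to0}\|\theta^\alpha(\infty)\|^2\le C_X'\,\|\theta_{\mathrm{opt}}\|^2 .$$
2. *For every $R>0$ there are three samples in $\mathbb R^3$ with the following property. Let $m\ge3$, let Assumption 2 hold, and draw the signs and directions independently and uniformly. With probability at least $1-(3/4)^m$, the point $\theta^\alpha(\infty)$ converges as $\alpha\to0$, up to the distribution of mass among identical neurons, to an interpolator of squared norm at least $R\,\|\theta_{\mathrm{opt}}\|^2$.*
3. *Fix data satisfying Assumption 3. The jump times and predictors of a regular run depend only on the set of pairs $(s_j,u_j)$ of the neurons that are live at $z^{(0)}$. Over all widths and initializations, regular runs produce only finitely many predictors.*

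So the constant-factor optimality found on orthogonal data survives with a constant that depends on the inputs, and this dependence is necessary. Item 3 proves the quantization claim of Maennel et al. (2018) for regular runs.

## 6 Conclusion

Saddle-to-saddle dynamics in two-layer ReLU regression requires no structure in the data and no condition on the width. For almost all labels, the limit is described by transitions of the polar flow, scheduled by piecewise affine exponents.

Two questions remain open. The first is whether the limit is unique for almost every dataset and initialization. This would require a genericity theorem for grazing, and a rule for neurons that rest on kinks of fitted samples. The second is quantitative. Our constants come from the whole hyperplane arrangement of the inputs and can be very large, and it would be valuable to know their true size for random data.

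# Appendix

The positive constants $C$ and $c$ may change from line to line. They never depend on $\alpha$.

## A Technical background

**Chain rule.** The derivative of an absolutely continuous function vanishes almost everywhere on each level set. Hence an absolutely continuous curve $w(t)$, with pattern $\pi=\pi(t)$, satisfies almost everywhere
$$\dot w=P_\pi\dot w,\qquad \tfrac{d}{dt}\sigma(Xw)=A_\pi\dot w. \tag{8}$$
By (3) and (8), a gradient flow satisfies $\dot w_j=a_jA_\pi^\top r$ and $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere. In particular, it exists for all positive times.

**Limits of solutions.** Consider a differential inclusion whose right-hand side is upper semicontinuous, with non-empty compact convex values. A locally uniform limit of its solutions is again a solution (Aubin and Cellina, 1984, Section 1.4). This applies to (1) and (2). Applied to time shifts, it shows that the limit of a convergent solution is a constant solution.

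The following lemma will be used both for the loss and for the directions.

**Lemma 9.** *Let $\Gamma\subset\mathbb R$ be finite and let $\beta\in\{4/3,2\}$. On an interval, let $\psi$ be locally absolutely continuous and $q\ge0$ measurable, with*
$$\dot\psi\ge q^2,\qquad \operatorname{dist}(\psi,\Gamma)\le C_0q^\beta\qquad\text{almost everywhere.}$$
*If $\beta=2$, assume also that $\operatorname{dist}(\psi,\Gamma)\le C_0$. Then*
$$\int_t^{t'}q\le C\big(\psi(t')-\psi(t)\big)^{1-1/\beta}.$$
*Cut the interval wherever the point of $\Gamma$ nearest to $\psi$ changes, which gives at most $|\Gamma|$ pieces. If $[t,t']$ lies in one piece, at distance $H>0$ from its endpoints, then $\int_t^{t'}q$ is at most $CH^{-1/2}$ for $\beta=4/3$, and at most $Ce^{-cH}$ for $\beta=2$. The constants depend only on $C_0$ and $|\Gamma|$.*

*Proof.* We have $q=0$ almost everywhere on $\{\psi\in\Gamma\}$. Elsewhere,
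$$q\le\dot\psi/q\le C\dot\psi\operatorname{dist}(\psi,\Gamma)^{-1/\beta}.$$
Integration gives the first claim. The number of pieces is at most $|\Gamma|$ because $\psi$ is non-decreasing.

On a piece with endpoints $S,T$ and nearest point $\gamma$, the function $e=\psi-\gamma$ satisfies $\dot e\ge c|e|^{2/\beta}$. If $e(t)<0$, integrate this inequality from $S$ to $t$. If $e(t)>0$, integrate it from $t$ to $T$. In both cases, $|e(t)|\le CH^{-2}$ for $\beta=4/3$, and $|e(t)|\le C_0e^{-cH}$ for $\beta=2$. The same bounds hold at $t'$, and the first claim concludes the proof. ∎

## B Proof of Theorem 2

**Lemma 10.** *Along a balanced gradient flow, put $q=\|\dot\theta\|$. The following hold at almost every time.*

1. *Some $V\in\mathcal V$ satisfies $\|r-r_V\|^2+\big|\mathcal L-\frac12\|r_V\|^2\big|\le Cq^{4/3}$, where $C$ depends only on $X$.*
2. *Under Assumption 3, the same holds with $Cq^2$ on the right, where $C$ depends only on $X$ and $y$.*

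*Proof.* For each pattern $\pi$, let $M_\pi=\sum a_j^2$ and $v_\pi=\sum a_jw_j$, where the sums are over the neurons with that pattern. Let $e_\pi=\|A_\pi^\top r\|$, and let $f=y-r$ be the vector of outputs. Then
$$f=\sum_\pi A_\pi v_\pi,\qquad\|v_\pi\|\le M_\pi,\qquad\sum_\pi M_\pi e_\pi^2\le q^2 .$$

Take any set $\mathcal A$ of patterns, and let $V=\sum_{\pi\in\mathcal A}V_\pi$. We have $r-r_V=P_Vr-P_{V^\perp}f$. The function $\sum_{\pi\in\mathcal A}\|A_\pi^\top\cdot\|$ is a norm on $V$, and it takes the same value at $r$ and at $P_Vr$. There are finitely many sets $\mathcal A$, so, with $C$ depending only on $X$,
$$\|r-r_V\|\le C\sum_{\pi\in\mathcal A}e_\pi+C\sum_{\pi:\,V_\pi\not\subset V}M_\pi. \tag{9}$$
Next, $\mathcal L-\frac12\|r_V\|^2=\frac12\|r-r_V\|^2-r_V^\top f$. Therefore
$$\Big|\mathcal L-\tfrac12\|r_V\|^2\Big|\le\tfrac12\|r-r_V\|^2+\sum_{\pi:\,V_\pi\not\subset V}M_\pi\|A_\pi^\top r_V\|. \tag{10}$$

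*Item 1.* Put $\eta=q^{2/3}$ and $\mathcal A=\{\pi:e_\pi\le\eta\}$. For $\pi\notin\mathcal A$, the bound $M_\pi e_\pi^2\le\eta^3$ gives $M_\pi\le\eta$ and $M_\pi e_\pi\le\eta^2$. So (9) gives $\|r-r_V\|\le C\eta$. Each term of the sum in (10) is then at most $M_\pi(e_\pi+C\eta)\le C\eta^2$.

*Item 2.* Let $q_0\le1$ be a small constant depending on the data. For $q\ge q_0$, the claim follows from item 1. For $q<q_0$, put $\mathcal A=\{\pi:M_\pi\ge q_0\}$. Then $e_\pi\le q/\sqrt{q_0}$ on $\mathcal A$, so (9) gives $\|r-r_V\|\le C\sqrt{q_0}$.

If $A_\pi^\top r_V=0$, then $r_{V+V_\pi}=r_V$, and Assumption 3 forces $V_\pi\subset V$. By finiteness, there is thus $c_0>0$, depending only on the data, such that $\|A_\pi^\top r_V\|\ge2c_0$ whenever $V_\pi\not\subset V$. If $q_0$ is small enough, such patterns have $e_\pi\ge c_0$, and hence $M_\pi\le q^2/c_0^2$. Inserting these bounds into (9) and (10) proves the claim. ∎

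*Proof of Theorem 2.* Apply Lemma 9 with $\psi=-\mathcal L$, $q=\|\dot\theta\|$ and $\Gamma=\{-\frac12\|r_V\|^2:V\in\mathcal V\}$. The first item of Lemma 10 gives (5) and (6).

If $\|\theta(0)\|\le1$, then $\mathcal L$ is bounded in terms of the data, and so is $\|\theta\|$ by (5). The second item of Lemma 10 gives the bound on the length in (7).

It remains to bound the residual. Let $t$ be at distance $H\ge2$ from the endpoints of its piece. The interval $[t,t+1]$ contains a time at which Lemma 10 applies and $q\le Ce^{-cH}$. Moreover,
$$\|r(\theta)-r(\theta')\|\le\|X\|\,(\|\theta\|+\|\theta'\|)\,\|\theta-\theta'\| .$$
So $r(t)$ is within $Ce^{-cH}$ of the finite set $\{r_V\}$. By continuity, the nearest element of this set is constant on the part of the piece where $H$ exceeds a suitable constant. On the rest of the piece, (7) holds after enlarging $C$. ∎

**Unbalanced initialization.** Let $\omega=\|\theta(0)\|^2\le1$. Conservation of $a_j^2-\|w_j\|^2$ gives $\|v_\pi\|\le M_\pi+\omega$. The proof of item 1 then yields $|e|\le C(q^{4/3}+\omega)$ on each piece, where $e=\psi-\gamma$ and $C$ depends on the data. Apply Lemma 9 to $\operatorname{sgn}(e)(|e|-C\omega)_+$ and $q\mathbf 1_{|e|>C\omega}$, with $\Gamma=\{0\}$. The remaining times satisfy $\int q^2\mathbf 1_{|e|\le C\omega}\le2C\omega$, so they add at most $\sqrt{2C\omega(t'-t)}$ to the length.

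## C Proofs of Theorems 3 and 4

For a fixed vector $r_*$, put $\Gamma(r_*)=\{\pm\|A_\pi^\top r_*\|\}_\pi$.

**Lemma 11.** *Let $u(t)$ be a unit vector satisfying $\dot u\in s(I-uu^\top)\mathcal D_{r(t)}(u)$, with pattern $\pi=\pi(t)$. Put*
$$\varepsilon=\|r-r_*\|,\qquad\phi=sG_{r_*}(u),\qquad\xi=s(I-uu^\top)A_\pi^\top r_* .$$
*Then, almost everywhere,*
$$\|\dot u-\xi\|\le C\varepsilon,\qquad\dot\phi\ge\tfrac12\|\xi\|^2-C\varepsilon^2,\qquad\|\xi\|^2=\|A_\pi^\top r_*\|^2-\phi^2\ge c\operatorname{dist}(\phi,\Gamma(r_*)).$$

*Proof.* By (3) and (8), $\dot u=s(I-uu^\top)A_\pi^\top r$ and $\dot\phi=sr_*^\top A_\pi\dot u=\xi^\top\dot u$. This gives the first two claims.

Since $\phi=su^\top A_\pi^\top r_*$, the formula for $\|\xi\|^2$ is Pythagoras' theorem. If $A_\pi^\top r_*=0$, then $\phi=0\in\Gamma(r_*)$. Otherwise, factor the difference of squares and bound $\|A_\pi^\top r_*\|+|\phi|$ from below by the least positive element of $\Gamma(r_*)$. ∎

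### C.1 Proof of Theorem 3

*Items 1 and 2.* By (5), the flows are bounded uniformly in $t$ and $\alpha$. Pass to a subsequence along which each $T_k^\alpha/\Lambda$ converges in $[0,\infty]$. On a compact interval that avoids these limits, the oscillation of $\widetilde\theta^\alpha$ tends to zero by (6). Along a further subsequence, $\widetilde\theta^\alpha$ therefore converges to a constant between any two consecutive limits.

Each constant is a locally uniform limit of time-shifted flows, so it is a critical point. Lemma 10 with $q=0$ shows that its residual is some $r_V$. The first constant is $0$, because $\ell_j^\alpha(t)\le-1+Ct$.

If two consecutive constants have the same loss, then (5) shows that they are equal and that the convergence is uniform across the time separating them. We delete all such times. The remaining losses decrease strictly, so $p<K$.

Near a local minimum, the loss cannot fall below its value there. So (5) prevents a flow that comes close enough from leaving a given neighborhood. This shows that $\theta^{(k)}$ is not a local minimum for $k<p$. It also gives the uniform convergence when $\theta^{(p)}$ interpolates.

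*Item 3.* The exponents are uniformly Lipschitz, so we may assume that they converge locally uniformly. Their limits are non-positive because the flows are bounded.

Fix a compact interval $I\subset(t_k,t_{k+1})$, and apply Lemma 11 to neuron $j$ with $r_*=r^{(k)}$. In accelerated time, uniformly on $I$,
$$\dot\ell_j^\alpha=\phi+o(1),\qquad\dot\phi\ge\Lambda\big(c\operatorname{dist}(\phi,\Gamma(r_*))-o(1)\big).$$
Since $\phi$ is bounded, integration gives $\int_I\operatorname{dist}(\phi,\Gamma(r_*))\to0$. For small $\alpha$, the function $\phi$ can cross a midpoint between consecutive elements of $\Gamma(r_*)$ only upwards.

So $\dot\ell_j^\alpha$ is within $o(1)$, in $L^1(I)$, of a non-decreasing function with values in $\Gamma(r_*)$. Such functions form a compact subset of $L^1(I)$, so the derivative of the limit is one of them. ∎

### C.2 Proof of Theorem 4

**Step 1: the directions also move in steps.** Consider a piece from Theorem 2, with endpoints $S,T$ and associated residual $r_*$. By (7),
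$$\|r(t)-r_*\|\le\bar\varepsilon(t):=Ce^{-c\min(t-S,\,T-t)} .$$
Let $t_*$ be the midpoint of the piece, with $t_*=\infty$ if $T=\infty$. Then $\big|\int_{t_*}^t\bar\varepsilon^2\big|\le C\bar\varepsilon(t)^2$. For a given neuron, in the notation of Lemma 11, put
$$\psi=2\phi+C_1\int_{t_*}^t\bar\varepsilon^2,\qquad q^2=\|\xi\|^2+\bar\varepsilon^2 .$$
For $C_1$ large enough, Lemma 11 gives
$$\dot\psi\ge q^2,\qquad\operatorname{dist}(\psi,2\Gamma(r_*))\le Cq^2,\qquad\|\dot u\|\le Cq .$$
The function $\psi$ is bounded, so Lemma 9 applies with $\beta=2$.

Collect the cuts for all pieces and all neurons. We obtain a set of times that contains $0$ and has cardinality bounded independently of $\alpha$. Whenever $[t,t']$ is at distance $H$ from this set,
$$\|z^\alpha(t')-z^\alpha(t)\|\le Ce^{-cH}. \tag{11}$$

**Step 2: extraction of the transitions.** Pass to a subsequence along which the number of cuts is constant and each gap between consecutive cuts converges in $[0,\infty]$. From each group of cuts at bounded distance from one another, keep only the first. This leaves times $0=S_0<S_1<\dots<S_N$ whose gaps tend to infinity, and (11) still holds with a larger $C$. Put $S_{N+1}=\infty$.

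The curves $z^\alpha$ are bounded and uniformly Lipschitz. Along a further subsequence, $S_k/\Lambda\to t_k\in[0,\infty]$, and $z^\alpha(S_k+\cdot)$ converges locally uniformly to a solution $\zeta_k$ of (2). The solution $\zeta_0$ starts at $(0,u_j(0))_j$, and the others are defined on $\mathbb R$.

By (11), each $\zeta_k$ converges exponentially fast at its infinite ends, and the limits are rest points. Also by (11), the oscillation of $z^\alpha$ between $S_k+H$ and $S_{k+1}-H$ is at most $Ce^{-cH}$. Let $\alpha\to0$ and then $H\to\infty$. We find that $z^{(k)}:=\zeta_k(+\infty)$ equals $\zeta_{k+1}(-\infty)$ for $k<N$, and that item 1 holds.

Discard the indices with $t_k=\infty$. Discard also the indices $k\ge1$ for which $\zeta_k$ is constant, across which the convergence is uniform. The remaining $\zeta_k$ with $k\ge1$ are transitions, and item 3 holds.

**Step 3: the schedule.** By item 1 and dominated convergence, $\ell_j^\alpha$ converges locally uniformly to the function $\ell_j^\circ$ whose slope on $(t_k,t_{k+1})$ is the rate of neuron $j$ at $z^{(k)}$. The flows are bounded, so $\ell_j^\circ\le0$. Hence $t_{k+1}\le\bar t_k$, and the last deadline is infinite. If $\ell_j^\circ(t_k)<0$, then $b_j^\alpha(S_k+\tau)\to0$ for every $\tau$, so $b_j\equiv0$ along $\zeta_k$.

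**Step 4: trapped neurons.** Let neuron $j$ be trapped at a state $z_*$ with residual $r_*$. Suppose that $z^\alpha(t)$ is close to $z_*$ and that the neuron is not dead. It is then active only on samples with $s_jr_{*,i}<0$. In the notation of Lemma 11, $\phi$ is therefore negative and close to zero.

It follows that $A_\pi^\top r_*\ne0$, so $\|\xi\|$ is bounded below, and $\dot\phi\ge c$ in a fixed neighborhood of $z_*$. The state moves at bounded speed. So if $z^\alpha(t)$ is close enough to $z_*$, the neuron is dead by time $t+|\phi(t)|/c$, and it is constant afterwards by Assumption 2.

If $z_*=\zeta_k(\tau_0)$, this happens by time $S_k+\tau_0+o(1)$. If $z_*=z^{(k)}$, it happens by time $S_k+O(1)$. In both cases, the neuron is constant in the limit from $z_*$ onwards. We have constructed a run. ∎

## D Proofs of Proposition 5 and Theorem 6

Consider a transition leaving a rest point $z_*$ with residual $r_*$ and rates $\mu_j$. Each $b_j$ is either identically zero or everywhere positive. In the second case, (2) shows that
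$$\log b_j(\tau)-\mu_j\tau\ \text{ converges exponentially fast as }\tau\to-\infty. \tag{12}$$
In particular, $\mu_j<0$ implies $b_j\equiv0$. If $\mu_j=0$, then $b_j\equiv0$ unless $b_j>0$ at $z_*$.

### D.1 Proof of Proposition 5

Suppose that $z_*$ is stable and that $b_j\equiv0$ for all $j$ with $\mu_j>0$. Every non-zero neuron then has rate zero. As long as the state is near $z_*$, stability gives
$$r_*^\top f=\sum_jb_j^2\,s_jG_{r_*}(u_j)\le0,$$
with equality at $z_*$. Writing $\mathcal L_*$ for the loss at $z_*$, we obtain
$$0\ge\mathcal L-\mathcal L_*=\tfrac12\|r-r_*\|^2-r_*^\top f\ge\tfrac12\|r-r_*\|^2 .$$
Thus $r=r_*$. By Lemma 11 with $\varepsilon=0$, a live neuron cannot move without raising $s_jG_{r_*}$ above its local maximum. So the state equals $z_*$ as long as it is near $z_*$, and hence forever. This is a contradiction.

Every transition from $z_*$ therefore has $b_j>0$ for some $j$ with $\mu_j>0$. It is a jump, and it requires $\ell_j^\circ(t_{k+1})=0$. Since $t_{k+1}\le\bar t_k$, this forces $t_{k+1}=\bar t_k<\infty$. ∎

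### D.2 Proof of Theorem 6

We compare two solutions, mark the second by a prime, and write $\Delta$ for differences.

**Lemma 12.** *Let $u,u'$ solve the direction equation in (2) with the same sign $s$, with residuals $r,r'$ and selections $D\in\mathcal D_r(u)$, $D'\in\mathcal D_{r'}(u')$. Suppose that, for each $i$, either $x_i^\top u$ and $x_i^\top u'$ have the same strict sign, or $sr_i\le0$ and $sr_i'\le0$. Then*
$$\frac12\frac d{d\tau}\|\Delta u\|^2\le s\,\Delta r^\top\Delta\sigma(Xu)-\frac s2\big(G_r(u)+G_{r'}(u')\big)\|\Delta u\|^2, \tag{13}$$
$$|G_r(u)-G_r(u')|\le\big(\|D\|+\|D'\|+C\|\Delta r\|\big)\|\Delta u\|. \tag{14}$$

*Proof.* Write $D=\sum_ig_ir_ix_i$. Then
$$G_r(u')-D^\top u'=\sum_ir_i\big(\sigma(x_i^\top u')-g_ix_i^\top u'\big).$$
Each bracket is non-negative, and it vanishes when the strict signs agree. Hence $sG_r(u')\le sD^\top u'$, and likewise $sG_{r'}(u)\le sD'^\top u$.

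Since $D^\top u=G_r(u)$ and $D'^\top u'=G_{r'}(u')$, and since $G_r-G_{r'}$ is $C\|\Delta r\|$-Lipschitz, (14) follows. For (13), insert the two inequalities and $u^\top u'=1-\frac12\|\Delta u\|^2$ into
$$\frac12\frac d{d\tau}\|\Delta u\|^2=-s\big(D^\top u'-G_r(u)\,u^\top u'\big)-s\big(D'^\top u-G_{r'}(u')\,u^\top u'\big).\qquad∎$$

A *class* is a maximal set of neurons with the same pair $(s_j,u_j)$. While the neurons of a class move together, they act in (2) as one neuron with $b^2=\sum b_j^2$. Two states are *equivalent* if they have the same directions and the same measure $\sum_jb_j^2\delta_{(s_j,u_j)}$. Equivalent states define the same predictor. Trapped neurons are constant and do not affect the residual, so we ignore them.

**Step 1: equivalence propagates forward.** Let $z$ be the initial orbit or a transition of the regular run. Let $z'$ belong to another run and be equivalent to $z$ at time $\tau_0$. By (R3) and continuity, Lemma 12 applies for a short time to any two direction paths, from either solution, that start in the same class.

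Within one solution $\Delta r=0$, so (13) and Grönwall's inequality show that each class moves together. Merge each class into one neuron. Across the two solutions we have $\|\Delta r\|\le C\sum_j(\|\Delta u_j\|+|\Delta b_j|)$. By (2) and (13), Grönwall's inequality applies to $\sum_j(\|\Delta u_j\|^2+|\Delta b_j|^2)$, which therefore stays zero.

Equivalence is a closed condition, so it holds for all $\tau\ge\tau_0$ and in the limit $\tau\to\infty$. The same argument shows that classes never split.

**Step 2: the start of a transition.** Suppose that the two runs have reached equivalent rest points, with the same time, exponents and live neurons. If $r_*=0$, no transition is possible and both runs stop. Otherwise, by (R1) and Proposition 5, they either both stop or both jump at the deadline. In the latter case, (R2) and (12) show that exactly one class $J$ passes from zero mass to positive mass, and it is the same class in both runs.

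Below, $o(1)$ refers to $\tau\to-\infty$. By (R1), Lemma 12 applies near $-\infty$ to any two paths that start from the same class.

For a class of non-negative rate, (13) gives $\frac d{d\tau}\|\Delta u\|^2\le o(1)\|\Delta u\|^2$ for two of its neurons in the same solution. Since $\Delta u$ decays exponentially at $-\infty$, it vanishes. So we can merge the class.

A neuron of rate $\mu<0$ has $b\equiv0$, and we claim that its direction equals its limit $u_*$ near $-\infty$. Let $u\ne u_*$ be close to $u_*$, with pattern $\pi$. Then $A_\pi u_*=\sigma(Xu_*)$, so $su_*^\top A_\pi^\top r_*=\mu$. If $\|A_\pi^\top r_*\|=|\mu|$, then $sA_\pi^\top r_*=\mu u_*$, and $\phi(u)=\mu u^\top u_*>\mu$ contradicts stability. Hence $\|A_\pi^\top r_*\|>|\mu|$. Lemma 11 now gives $\dot\phi\ge c$ near $-\infty$ whenever $u\ne u_*$. Since $\phi\le\mu=\phi(-\infty)$, the claim follows.

**Step 3: uniqueness at $-\infty$.** Put $\lambda_j=\log b_j$ for the merged classes of positive mass. By (12), we can shift one transition in time so that $\Delta\lambda_J\to0$ exponentially fast. Let $\mathcal A$ be the set of classes with mass $\rho_j>0$ at the rest point; their rates are zero. Define
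$$P^2=\sum_{j\in\mathcal A}\rho_j\big(\|\Delta u_j\|^2+2|\Delta\lambda_j|^2\big),\qquad Q^2=\sum_{j\notin\mathcal A,\ \mu_j\ge0}\|\Delta u_j\|^2,\qquad R=|\Delta\lambda_J| .$$
Put $N=P+Q+R$, and
$$F=\sum_{j\in\mathcal A}\rho_js_j\big(\Delta\sigma(Xu_j)+2\Delta\lambda_j\,\sigma(Xu_j')\big).$$
In both solutions, $b_j^2\to\rho_j$ on $\mathcal A$ and $b_J\to0$. Expanding the outputs therefore gives $\Delta r=-F+o(N)$. Since $\|F\|\le CP$, it follows that
$$\Delta r^\top F\le o(N^2),\qquad\|\Delta r\|\le CP+o(N).$$

By (2), $\Delta\dot\lambda_j=s_j\Delta r^\top\sigma(Xu_j')+s_j\big(G_r(u_j)-G_r(u_j')\big)$. Combining this with (13) and (14), we obtain
$$\begin{aligned}
\tfrac12\tfrac d{d\tau}P^2&\le\Delta r^\top F+(\kappa+o(1))P^2\le\kappa P^2+o(N^2),\\
\tfrac12\tfrac d{d\tau}Q^2&\le CPQ+o(N^2),\\
\tfrac12\tfrac d{d\tau}R^2&\le C(P+Q)R+o(N^2),
\end{aligned}$$
where $\kappa=C\sum_{j\in\mathcal A}(\|D_j\|+\|D_j'\|)$. Since $\|D_j\|=\|\dot w_j\|/b_j$, the length bound (5) shows that $\kappa$ is integrable near $-\infty$.

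For $\delta\in(0,1)$, let $W=P^2+\delta^2Q^2+\delta^4R^2$. The three inequalities give $\dot W\le(C\delta+2\kappa)W$ for all sufficiently negative $\tau$. On the other hand, $W=O(e^{c\tau})$. Here $C$ and $c$ do not depend on $\delta$. Choose $\delta$ with $C\delta<c$, and apply Grönwall's inequality from a starting time that tends to $-\infty$. This gives $W\equiv0$ near $-\infty$.

**Step 4: conclusion.** By Step 1, the two runs reach the same $z^{(0)}$. By Steps 2 and 3, their next transitions are equivalent near $-\infty$ after a time shift. By Step 1, they are equivalent throughout, so they trap the same neurons and reach equivalent rest points.

By induction, all runs have the same times and predictors, and Theorem 4 gives the convergence. Classes never split and each jump activates one class, so $h^{(k)}$ has at most $k$ units. ∎

## E Proof of Theorem 8

**Item 1.** By (5), $\limsup_{\alpha\to0}\|\theta^\alpha(\infty)\|^2\le C_X^2\|y\|$. Every interpolator satisfies
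$$\|y\|\le\|X\|\sum_j|a_j|\,\|w_j\|\le\tfrac12\|X\|\,\|\theta\|^2 .$$
The two bounds give the claim.

**Item 2.** We use the collapse onto one direction observed by Maennel et al. (2018) and Boursier and Flammarion (2025). For $\varepsilon>0$, take
$$x_\pm=(1,\pm\tfrac12,0),\qquad x_0=(1,0,\varepsilon),\qquad y_\pm=1,\qquad y_0=2 .$$
The inputs are linearly independent, so Assumption 3 holds. The network $2\sigma(e_1^\top x)-2\sigma(e_2^\top x)-2\sigma(-e_2^\top x)$ interpolates, so $\frac12\|\theta_{\mathrm{opt}}\|^2\le6$.

All inner products between inputs are positive. A direction $u$ that is at rest for $r=y$ satisfies $G_y(u)u\in\mathcal D_y(u)$. It is therefore either dead, or active on all samples and equal to $u_*=X^\top y/\|X^\top y\|$. The latter is the unique maximizer of $G_y$ on the sphere.

Almost surely, no neuron starts on a kink or at $u_*$. Since $s_jG_y(u_j)$ is non-decreasing in step 1 of the algorithm, negative neurons end dead, and hence trapped. Positive neurons are trapped from the start or end at $u_*$. With probability at least $1-(3/4)^m$, some positive neuron starts active on $x_0$ and thus ends at $u_*$. Then $z^{(0)}$ is stable, and every run jumps.

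By Appendix D.2, the neurons at $u_*$ act as one neuron $w$, with $b=\|w\|$, while they remain in the open cone $\{Xw>0\}$. There, $\dot w=bX^\top r$. The coordinate $p=e_2^\top w$ satisfies $\dot p=-b^2p/2$ and tends to zero at $-\infty$, so it vanishes. Hence $r_+=r_-$.

Along the jump, and at its endpoint, we have $\|r\|<\|y\|$ and thus $b>0$. Consider the two parts of the boundary of the cone.

- If $x_\pm^\top w=0$, then $r_\pm=1$ and $|r_0|<2$. So $x_\pm^\top X^\top r=2+r_0>0$.
- If $x_0^\top w=0$, then $r_0=2$ and $|r_\pm|<1$. So $x_0^\top X^\top r=2r_\pm+2(1+\varepsilon^2)>0$.

The orbit can therefore neither reach the boundary nor converge to it. It ends inside the cone, where $X^\top r=0$ and so $r=0$. This forces $bw=(1,0,1/\varepsilon)$.

Every run thus ends at this interpolator, up to the distribution of mass among identical neurons, and $\frac12\|\theta\|^2=b^2\ge1/\varepsilon$. Theorem 4 and (5) transfer this to $\theta^\alpha(\infty)$. Take $\varepsilon\le1/(6R)$.

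**Item 3.** At $z^{(0)}$ we have $r=y$. If a neuron has rate zero, then $A_\pi^\top y=0$ by (4). Assumption 3 gives $V_\pi=\{0\}$, so the neuron is dead, and by (R1) it is not live. All live neurons thus have non-zero rates. By (4), their pairs $(s_j,u_j)$ lie in a finite set determined by the data.

Neurons that have been trapped by $z^{(0)}$ keep norm zero. Neurons with the same pair never separate, and they have the same exponent. Deleting the former and merging the latter gives a regular execution with one neuron per pair, whose starting state depends only on the set of pairs. The induction in Appendix D.2 shows that this state determines the times and the predictors. ∎

## F Proof of Proposition 7

Take $x_1=2e_1$, $x_2=e_2$, $x_3=e_3-e_2/10$ and $y=(1,1,1,\frac12)$. We first study these three samples, and then choose $x_4$. Call the two neurons $A$ and $B$.

**The first jump.** Let $u_A^*$ and $u_B^*$ be the unit vectors along $x_1+x_2+x_3$ and $x_1+x_2$. They lie on no kink, and their active sets are $\{1,2,3\}$ and $\{1,2\}$. Both are strict local maximizers of $G_y$, with rates $\sqrt{5.81}$ and $\sqrt5$. Initialize the two directions close to them. By Proposition 5, the first transition is a jump of $A$, with $b_B\equiv0$.

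On the invariant set $\{b_B=0\}$, the polar flow is smooth near the rest point. Its linearization has one positive eigenvalue, for $b_A$, and all the others are negative. The jump therefore starts along a one-dimensional unstable manifold.

If $x_i^\top w_A=0$ for some $i\le3$, then $r_i=1$, and the other two residuals have size at most $\sqrt2$. Hence $x_i^\top\sum_{k\le3}r_kx_k\ge1-\sqrt2/10>0$. So $A$ stays strictly active on all three samples, also in the limit, and ends by fitting them. Its orbit lies in their span. Since $e_3=x_3+x_2/10$, we have $e_3^\top u_A\ge c_1>0$ along the whole jump.

**The rotation of $B$.** Near $-\infty$,
$$\dot u_B=(I-u_Bu_B^\top)(r_1x_1+r_2x_2),\qquad r_i=1-b_A^2\,x_i^\top u_A .$$
The component of $u_B$ orthogonal to the plane $\Pi=\operatorname{span}(e_1,e_2)$ has non-increasing norm and tends to zero at $-\infty$, so $u_B\in\Pi$. Since $x_1^\top u_A^*\ne x_2^\top u_A^*$, we have $r_1\ne r_2$ near $-\infty$, so $u_B$ does not stay at $u_B^*$.

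Apply Sard's theorem to the angle of $u_B$. We find a unit vector $\nu\in\Pi$ with $\nu^\top u_B^*<0$, such that $\nu^\top u_B$ has a first zero $\tau_1$, with positive derivative, before $B$ meets any kink.

**The fourth sample.** Put $x_4=e_4+\eta(\nu-2e_3/c_1)$, where $\eta>0$ is so small that $\sum_{i\le3}|r_i|\,|x_i^\top x_4|\le\frac14$ throughout the jump. The four inputs are linearly independent, so Assumption 3 holds.

We have $x_4^\top u_A\le-\eta$ along the jump. So the orbit of $A$ is unchanged, and $r_4=\frac12$ along it. We also have $x_4^\top u_B<0$ before $\tau_1$, so the orbit of $B$ is unchanged until then.

In the frozen variant, $B$ stays at $u_B^*$. After the jump, $r=(0,0,0,\frac12)$, and $G_r$ vanishes near the directions of both neurons. The process stops, with loss $1/8$.

In Algorithm 1, every $D\in\mathcal D_r(u_B)$ satisfies $x_4^\top D>0$ at time $\tau_1$, so $B$ crosses kink $4$. From then on,
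$$\tfrac d{d\tau}\,x_4^\top u_B\ge\tfrac14-C\,x_4^\top u_B ,$$
so $B$ ends the jump strictly active on $x_4$, with a positive rate. Transitions that are not jumps cannot lower this rate, so every run makes another jump.

The final loss of the run is thus below $y_4^2/2$, and it has the form $\frac12\sum_{i\in U}y_i^2$. Since $y_4$ is the smallest label, this loss is zero. By Theorem 4, $\mathcal L(\theta^\alpha(\infty))\to0$. There are finitely many critical values, so $\mathcal L(\theta^\alpha(\infty))=0$ for all small $\alpha$.

**Openness.** The unstable manifold of a hyperbolic rest point depends continuously on the data. So does the endpoint of $A$, which is a hyperbolic sink within $\operatorname{span}(x_1,x_2,x_3)$. Once $x_4$ has been chosen, the argument uses only strict inequalities along these orbits and the transversal crossing at $\tau_1$. It therefore remains valid for all nearby data and initial directions. ∎
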